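# An Information-Theoretic Converse to Stable Function Approximation in Batch Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Realizability and concentratability are known to be insufficient for batch reinforcement learning (RL). The known counterexamples, however, use function classes that were designed to fail, and they do not tell us whether a given class is safe. We answer this question for every class with one output per action and free bias terms. Polynomial sample complexity is possible if and only if the class can be learned, in supervised regression, by an estimator that is a sup-norm non-expansion in the labels. Gordon's 1995 condition for the convergence of fitted value iteration is therefore necessary for the success of *any* algorithm. Necessity holds under concentratability and, for continuous classes, with whole trajectories as data. Sufficiency needs neither. We also give an explicit test for the condition and show that the convex classes passing it are soft state aggregations.

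## 1 Introduction and Related Work

We study how to learn a near-optimal policy from a fixed dataset when the only prior knowledge is a class $\mathcal F$ that contains $Q^\star$. Chen and Jiang (2019) conjectured that this knowledge is insufficient even if the data cover every distribution that a policy can induce. They also noted that every known remedy, from Bellman completeness to contractive fitting, faces the question of whether it is necessary. The existing answers are of two kinds.

**Hardness for particular classes** Foster et al. (2022) proved the conjecture, and Jia et al. (2024) obtained hardness for policy evaluation from trajectories. Both construct $\mathcal F$ together with the MDPs. Wang et al. (2021), Amortila et al. (2020) and Zanette (2021) treat particular linear classes, without concentratability.

**Sufficient conditions** Most positive results restrict the unknown MDP further, through completeness (Munos and Szepesvári, 2008), stronger concentratability (Xie and Jiang, 2021), or realizable density ratios (Zhan et al., 2022). An older remedy concerns the function approximator alone. If fitting is a sup-norm non-expansion, fitted value iteration converges in every MDP (Gordon, 1995; Tsitsiklis and Van Roy, 1996). This looks like a crude requirement tied to one algorithm, and one would expect concentratability and better algorithms to accommodate many more classes.

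The weakest representation condition under concentratability has remained unknown (Xi and Xie, 2026). We determine it among all conditions on the class and the sampling distribution, and it is Gordon's. Our results are as follows.

1. We characterize polynomial learnability by the covering number and a *peak coefficient*, which measures how much data falls near the maximum of a difference of two candidates (Theorem 1). No convexity or linearity is assumed.
2. When both quantities are polynomial, we construct a non-expansive regressor. Fitted Q-Iteration (FQI) with this regressor succeeds under arbitrary dynamics (Section 3).
3. For *every* class with a large peak coefficient, we construct hard MDPs that satisfy realizability and concentratability (Section 4). We do so for independent transitions and, for continuous classes, for trajectories. These lower bounds are the main technical contribution.
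4. We show that the learnable convex classes are the soft state aggregations of polynomial size, and we apply the test to familiar classes (Section 5).

In particular, whenever realizability and concentratability suffice for a class, concentratability can be dropped.

## 2 Preliminaries

### 2.1 Markov Decision Processes

An MDP has a standard Borel state space $\mathcal S$, a finite action space $\mathcal A$, a discount factor $\gamma$, and an initial distribution $\nu_1$. Each pair $(s,a)$ determines a joint law of the reward $r\in[-5,5]$ and the next state $s'$. As in Sutton and Barto (2018), $r$ and $s'$ may be dependent.

Let $H=1/(1-\gamma)$, and let $J(\pi)$ be the expected discounted return of $\pi$. The optimal value function $Q^\star$ is the unique bounded solution of
$$f(s,a)=\mathbb E[r+\gamma V_f(s')\mid s,a],\qquad V_f(s):=\max_a f(s,a).$$
We write $V^\star=V_{Q^\star}$, $\pi_f$ for the greedy policy of $f$, and $\nu_t^\pi$ for the law of $(s_t,a_t)$ under $\pi$. Policies may be randomized and history-dependent.

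**Additional notations** We write $\rho(g)=\int g\,d\rho$ and $\mathrm{sp}(g)=\sup g-\inf g$.

### 2.2 Batch Value-Function Approximation

Fix a non-atomic distribution $\mu$ on $\mathcal S$. This models a state space so large that states never repeat. Fix also an arbitrary class $\mathcal V$ of measurable functions $\mathcal S\to[0,1]$. We use one copy of $\mathcal V$ per action, with a free bias:
$$\mathcal F=\{f: f(\cdot,a)\in\mathcal V+\mathbb R\ \text{ for all }a\}.$$

**Assumption 1 (Realizability).** $Q^\star\in\mathcal F$.

We consider two kinds of data.

- *Transitions.* The learner receives $n$ i.i.d. tuples $(s,a,r,s')$ with $(s,a)\sim\mu\times\mathrm{Unif}(\mathcal A)$. The initial distribution is unknown.
- *Trajectories.* Here $\nu_1=\mu$, and the learner receives independent trajectories of the uniformly random policy. It chooses their number and lengths in advance, with $n$ steps in total.

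**Assumption 2 (Concentratability).** For transitions, $\nu_t^\pi\le C\,(\mu\times\mathrm{Unif}(\mathcal A))$ for all $\pi$ and $t$. For trajectories, we grant both of the usual versions: for all $\pi$ and $t$,
$$\nu_t^\pi\le C\nu_t^{\rm unif}\quad\text{and}\quad \nu_t^\pi\le C\bar\nu,\qquad\text{where }\bar\nu=(1-\gamma)\sum_{k\ge1}\gamma^{k-1}\nu_k^{\rm unif}.$$

Define $n_{\rm iid}(|\mathcal A|,H,C,\epsilon)$ and $n_{\rm traj}(|\mathcal A|,H,C,\epsilon)$ as the least $n\ge1$ for which some algorithm guarantees $\mathbb E[J(\pi^\star)-J(\hat\pi)]\le\epsilon$ in every MDP satisfying both assumptions. The algorithm knows $\mathcal V$, $\mu$ and all the parameters. Setting $C=\infty$ means that Assumption 2 is dropped.

The last assumption is used only in the lower bound for trajectories.

**Assumption 3 (Continuity).** $\mathcal S$ is a connected Polish space, $\mu$ has full support, and the functions in $\mathcal V$ are continuous.

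### 2.3 Stable Regression

**Definition 1 (Stable regressor).** A regressor maps inputs $x\in\mathcal S^m$ and labels $y\in\mathbb R^m$ to a bounded measurable function $\Pi_xy$. It is *stable* if, for all $x,y,y'$,
$$\|\Pi_xy-\Pi_xy'\|_\infty\le\|y-y'\|_\infty.$$
It *$(\eta,\delta)$-learns* $\mathcal V$ if the following holds for every $h\in\mathcal V+\mathbb R$. Whenever the $(x_i,y_i)$ are i.i.d. with $x_i\sim\mu$, $\mathbb E[y_i\mid x_i]=h(x_i)$ and $|y_i-h(x_i)|\le12$, we have $\|\Pi_xy-h\|_\infty\le\eta$ with probability at least $1-\delta$.

**Definition 2 (Peak coefficient and covering number).** For $u,v\in\mathcal V$ and $\eta\in(0,1]$, let
$$U_{uv}(\eta)=\{s:(u-v)(s)\ge\sup(u-v)-\eta\},\qquad \kappa(\eta)=\sup_{u,v\in\mathcal V}\frac1{\mu(U_{uv}(\eta))}.$$
Let $N(\eta)$ be the least size of a set $\mathcal V_\eta\subseteq\mathcal V$ such that every $h\in\mathcal V$ has some $u\in\mathcal V_\eta$ with $\mathrm{sp}(h-u)\le\eta$.

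Neither definition refers to an MDP.

## 3 Learnability and Stability

### 3.1 The Characterization

Consider a sequence $(\mathcal V_d,\mu_d)$ indexed by a size parameter $d$. A quantity is *polynomial* if it is bounded by one fixed polynomial in $d$ and in whichever of $|\mathcal A|,H,C,1/\epsilon,1/\eta,1/\delta$ it depends on.

**Theorem 1.** *The following are equivalent.*

- *(a) Realizability and concentratability suffice: $n_{\rm iid}(|\mathcal A|,H,C,\epsilon)$ is polynomial.*
- *(b) Realizability alone suffices: $n_{\rm iid}(|\mathcal A|,H,\infty,\epsilon)$ is polynomial.*
- *(c) For all $\eta$ and $\delta$, a stable regressor $(\eta,\delta)$-learns $\mathcal V$ from polynomially many samples.*
- *(d) $\kappa(\eta)$ and $\ln N(\eta)$ are polynomial.*

*Under Assumption 3, they are also equivalent to:*

- *(e) Realizability and concentratability suffice with trajectories: $n_{\rm traj}(|\mathcal A|,H,C,\epsilon)$ is polynomial.*

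This section proves (d)$\Rightarrow$(c)$\Rightarrow$(b). Section 4 completes the proof.

### 3.2 Analysis of FQI with a Stable Regressor

Least squares is generally not stable, so we need another estimator. Fix $\eta$ and a smallest cover $\mathcal V_\eta$. For $z\in\mathbb R^m$, let $\mathrm{avg}_{vu}(z)$ be the average of $z_i$ over the indices with $x_i\in U_{vu}(\eta)$. Define
$$(\Pi_xy)(s)=\min_{u\in\mathcal V_\eta}\Big[u(s)+\max_{v\in\mathcal V_\eta}\mathrm{avg}_{vu}\big(y-u(x)\big)\Big].\tag{1}$$
If one of these sets contains no input, let $\Pi_x=0$. In words, we raise each candidate until it dominates the labels on average over its peak sets, and then take the lower envelope.

**Theorem 2.** *The regressor (1) is stable. It $(3\eta,\delta)$-learns $\mathcal V$ whenever*
$$m\ge2304\,\kappa(\eta)\,\eta^{-2}\ln\big(3N(\eta)^2/\delta\big).$$

*Proof.* Averages, maxima and minima are non-expansions, so $\Pi_x$ is stable.

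Write $\kappa=\kappa(\eta)$. By the Chernoff bound, a given peak set has fewer than $m/(2\kappa)$ inputs with probability at most $\exp(-m/(8\kappa))$. If it has at least that many, Hoeffding's inequality shows that its average noise exceeds $\eta/2$ in magnitude with probability at most $2\exp(-m\eta^2/(2304\kappa))$. With probability at least $1-\delta$, neither event occurs for any of the $N(\eta)^2$ sets.

The map (1) commutes with adding constants, so we may assume $\|h-v^\star\|_\infty\le\eta/2$ for some $v^\star\in\mathcal V_\eta$. Then $|\mathrm{avg}_{vu}(y-v^\star(x))|\le\eta$ for all $u,v$. Taking $u=v^\star$ in (1) gives $\Pi_xy\le v^\star+\eta$. For any $u$, taking $v=v^\star$ shows that the bracket in (1) is at least
$$u(s)+\sup(v^\star-u)-2\eta\ \ge\ v^\star(s)-2\eta.$$
Hence $\|\Pi_xy-h\|_\infty\le3\eta$. ∎

To run FQI, keep the first $m$ tuples for each action $a$. Let $(\widehat{\mathcal T}f)(\cdot,a)$ be the regressor's output on their inputs $s_i$ and labels $r_i+\gamma V_f(s_i')$, and iterate $\widehat{\mathcal T}$. The analysis is Gordon's (1995) contraction argument.

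**Proposition 3.** *Suppose that a stable regressor $(\eta,\delta)$-learns $\mathcal V$ from $m$ samples, and that $\|f^\circ-Q^\star\|_\infty\le\epsilon_{\mathcal F}\le1/2$ for some $f^\circ\in\mathcal F$. Given $n\ge|\mathcal A|\max\{2m,8\ln(1/\delta)\}$ transitions, with probability at least $1-2|\mathcal A|\delta$, FQI converges to a function $\hat f$ with*
$$\|V^\star-V^{\pi_{\hat f}}\|_\infty\le2H^2(\eta+2\epsilon_{\mathcal F}).$$

*Proof.* Each action has at least $m$ tuples, except with probability $\delta$. Stability makes $\widehat{\mathcal T}$ a $\gamma$-contraction. Consider the labels
$$f^\circ(s_i,a)+\big[r_i+\gamma V^\star(s_i')-Q^\star(s_i,a)\big].$$
The bracket has conditional mean zero. It is bounded by $12$ because $\mathrm{sp}(V^\star)\le\max_a\mathrm{sp}(Q^\star(\cdot,a))\le2$. So these labels yield an output within $\eta$ of $f^\circ(\cdot,a)$, except with probability $\delta$.

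They differ by at most $\epsilon_{\mathcal F}$ from the labels that define $\widehat{\mathcal T}Q^\star$. Thus $\|\widehat{\mathcal T}Q^\star-Q^\star\|_\infty\le\eta+2\epsilon_{\mathcal F}$, and contraction gives $\|\hat f-Q^\star\|_\infty\le H(\eta+2\epsilon_{\mathcal F})$. Finally, $\|V^\star-V^{\pi_f}\|_\infty\le2H\|f-Q^\star\|_\infty$ for every $f$ (Singh and Yee, 1994). ∎

Every policy loses at most $10H$. Applying Theorem 2 with $\eta=\epsilon/(12H^2)$ and $\delta=\epsilon/(40|\mathcal A|H)$ therefore gives, for $\epsilon\le1$,
$$n_{\rm iid}(|\mathcal A|,H,\infty,\epsilon)=O\Big(\frac{|\mathcal A|H^4\kappa(\eta)}{\epsilon^2}\ln\frac{2|\mathcal A|HN(\eta)}{\epsilon}\Big).$$
This algorithm does not need to know $\mu$.

## 4 On the Necessity of Stability

The following bounds hold for every $\mathcal V$, every non-atomic $\mu$, and every $\eta\in(0,1]$.

**Theorem 4 (Transitions).** *For every integer $H\ge8/\eta$,*
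$$n_{\rm iid}\big(2,\,H,\,64H,\,\tfrac1{9H}\big)\ge\kappa(\eta)/4.$$

**Theorem 5 (Trajectories).** *Under Assumption 3, for all integers $L\ge2$ and $H\ge200L^2/\eta$ with $2^L<\kappa(\eta)$,*
$$n_{\rm traj}\big(2,\,H,\,50H^3,\,\tfrac1{9H}\big)\ge\frac{2^L}{72L}.$$

Both remain true if the learner is told that $Q^\star$ is one of two specified functions.

Two candidates are both consistent with the Bellman equation wherever their difference grows by a factor $1/\gamma$ in expectation. An adversary can arrange this everywhere except near the peak of the difference. But such dynamics carry the agent into the rarely sampled peak, which violates concentratability. We therefore need dynamics that appear to climb in the data, although no policy reaches the peak with appreciable probability.

### 4.1 Common Ingredients

Fix $u,v\in\mathcal V$ and an integer $H\ge8$. Let $\mathcal A=\{0,1\}$ and
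$$\theta=1/H,\quad\beta=\theta/2,\quad q=\theta/32,\quad D=u-v-\inf(u-v)+1,\quad D_{\max}=\sup D.$$
Then $1\le D\le3$.

**Two worlds** We build worlds $w\in\{0,1\}$ with the same state dynamics. Each step selects a next-state distribution and a *tilt* $e\in[-3,3]$. It then draws $s'$ and, independently, $\xi\in\{-3,3\}$ with mean $we$. The reward is
$$r=v(s)-\gamma v(s')-\beta a+\xi\ \in[-5,5].$$
The first two terms are potential-based shaping (Ng et al., 1999). In world 0, $Q^\star(s,a)=v(s)-\beta a$ for any dynamics.

Let $G(s,a)=\mathbb E[e+\gamma D(s')\mid s,a]$. Both constructions will ensure
$$G(s,1)=D(s)+\beta,\qquad G(s,0)\le D(s)-\beta,\tag{2}$$
with $G(\cdot,0)$ equal either to $D-\beta$ or to a constant. Substitution into the Bellman equation then gives, in world 1,
$$V^\star=v+D,\qquad Q^\star(s,a)=v(s)+G(s,a)-\beta a.$$
Since $v+D$ is $u$ plus a constant, both worlds are realizable. In world $w$, action $w$ is optimal at every state, with gap at least $\beta$.

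**Gates** Fix a state $s$, a target $g\in\{D(s)\pm\beta\}$, and a *safe move*, meaning a next-state distribution under which $D$ has some mean $\bar D\in[1,3]$. Put
$$\tau=g-\gamma\bar D,\qquad z=\frac{g/\gamma-2q\bar D}{1-2q}.$$
We have $g/\gamma-D(s)=(\theta D(s)\pm\beta)/\gamma$ and $z-g/\gamma=\frac{2q}{1-2q}(g/\gamma-\bar D)$. Since $\gamma\ge7/8$,
$$|\tau|\le3,\qquad \theta/2\le g/\gamma-D(s)\le4\theta,\qquad|z-g/\gamma|\le\theta/4.\tag{3}$$
Suppose that we also have a *climb*, a next-state distribution under which $D$ has mean $z$. A *gate* reads a bit $b$ and acts as follows.

- If $b=1$, it makes the safe move with tilt $\tau$.
- If $b=0$, it makes the safe move with tilt $-\tau$ with probability $q/(1-q)$. Otherwise it climbs with tilt $0$.

**Lemma 6.** *For each value of $b$, $\mathbb E[e+\gamma D(s')]=g$. If $b\sim\mathrm{Ber}(q)$ is unobserved, the law of $(r,s')$ is the same in both worlds.*

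*Proof.* For $b=1$, the mean is $\tau+\gamma\bar D=g$. For $b=0$, it is
$$\frac{q(2\gamma\bar D-g)+(1-2q)\gamma z}{1-q}=g.$$
After averaging over $b$, the safe move occurs with tilts $\tau$ and $-\tau$, each with probability $q$. So in both worlds $\xi$ is symmetric and independent of $s'$. ∎

**Hidden labels** To keep the process Markov, we store such bits in the state. Take finitely many non-atomic distributions $\rho_j$, including $\mu$, and a finite set of labels $\ell$ with positive rational probabilities $p_\ell$.

Lyapunov's theorem states that the range of a finite-dimensional non-atomic vector measure is convex (see Dubins and Spanier, 1961). For any $K$, it yields a partition of $\mathcal S$ into $K$ cells such that, for all $j$ and every cell,
$$\rho_j(\text{cell})=1/K,\qquad\rho_j(D\mid\text{cell})=\rho_j(D).$$
Take $K$ so that every $p_\ell K$ is an integer, and give label $\ell$ to exactly $p_\ell K$ cells, uniformly at random. Let $\rho_j^\ell$ be $\rho_j$ conditioned on label $\ell$. For every labeling,
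$$\rho_j=\sum_\ell p_\ell\rho_j^\ell,\qquad\rho_j^\ell(D)=\rho_j(D).\tag{4}$$

**Lemma 7.** *Consider a randomized procedure that accesses the labeling only by adaptively requesting at most $k$ draws from the distributions $\rho_j^\ell$. In its* ideal *version, each such request is answered from $\rho_j$. Averaged over labelings, the two transcripts are within $2k^2/(K\min_\ell p_\ell)$ in total variation.*

*Proof.* A request selects a uniform cell with label $\ell$ and then draws from $\rho_j$ within that cell. Given the past, the labeling is uniform among those that agree with the cells already seen. The next cell is thus an old one with probability at most $k/(p_\ell K)$, and otherwise is uniform over the unseen cells. Its law is within $k/(p_\ell K)+k/K$ of the uniform law on all cells, and a uniform cell gives an exact draw from $\rho_j$. Sum over the requests. ∎

In both constructions, the dataset and one fresh initial state can be generated with at most $2n+1$ requests. In the ideal version, the fresh state is an independent draw from $\mu$.

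**Lemma 8.** *If (2) holds and the ideal datasets of the two worlds are within $1/4$ in total variation, then every algorithm has expected suboptimality at least $1/(8H)$ for some world and labeling.*

*Proof.* Choose $K$ so that the error in Lemma 7 is at most $1/8$. The two laws of the dataset and the fresh initial state are then within $1/2$. Averaged over worlds and labelings, the first action of $\hat\pi$ therefore differs from $w$ with probability at least $1/4$. Hence, on average,
$$J(\pi^\star)-J(\hat\pi)\ge\mathbb E[V^\star(s_1)-Q^\star(s_1,a_1)]\ge\beta/4.\qquad∎$$

### 4.2 Lower Bound for Transitions

*Proof of Theorem 4.* Let $U=U_{uv}(\eta)$. Use a single bit $b\sim\mathrm{Ber}(q)$ as the label. Both the initial distribution and the safe move are $\mu^1$, which is $\mu$ conditioned on label 1. By (4), $\bar D=\mu(D)$.

At $(s,a)$, use the target $g=D(s)+(2a-1)\beta$. If $s\in U$, make the safe move with tilt $\tau$. If $s\notin U$, apply the gate to the label of $s$.

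To define the climb, fix states $s_-$ and $s_+$ with $D(s_-)\le1+\theta/4$ and $D(s_+)\ge D_{\max}-\theta$. For $s\notin U$, (3) and $\eta\ge8\theta$ give
$$D(s_-)\le D(s)+\theta/4\le z\le D(s)+5\theta\le D(s_+).$$
So some mixture of $s_-$ and $s_+$ is a valid climb. Lemma 6 now yields (2), with $G(\cdot,0)=D-\beta$.

A state with label 1 always makes the safe move. Every policy therefore has state distribution $\mu^1\le\mu/q$ at every step, and Assumption 2 holds with $C=2/q=64H$.

In the ideal dataset, each label is independent of its state. By Lemma 6, the worlds differ only on tuples with $s\in U$, so their distance is at most $n\mu(U)$. Lemma 8 rules out accuracy $1/(9H)$ whenever $n\mu(U)\le1/4$. Take the supremum over $u$ and $v$. ∎

### 4.3 Lower Bound for Trajectories

The preceding proof puts most of the data on unreachable states. With trajectories, every observed climb is also available to other policies, so we need a different way to stop them.

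We use level bands of $D$ as a ladder of $L$ rungs, which action 1 climbs slowly. Action 0 resets the ladder. A hidden clock divides time into blocks of $L$ steps, each ending in a gate. The gate's bit is set to 1 at the start of the block, and action 0 redraws it from $\mathrm{Ber}(q)$.

A policy that always climbs meets the gate with bit 1 and is reset. Thus *every* policy is reset in every full block, which gives concentratability. The uniform policy, on the other hand, almost always redraws the bit, so Lemma 6 hides the world from it. Appendix A gives the full proof.

### 4.4 Completing the Characterization

The covering number is necessary already for contextual bandits. The proof is in Appendix B.

**Proposition 9.** *Suppose that $\kappa(\eta/3)<\infty$, and let $T=\lceil60\kappa(\eta/3)/\eta\rceil$. For either kind of data and any $H$, $n(2,H,2,T^{-2})\ge\log_2N(\eta)-1$.*

*Proof of Theorem 1.* Theorem 2 gives (d)$\Rightarrow$(c), and Proposition 3 gives (c)$\Rightarrow$(b). Clearly (b) implies (a). It also implies (e), by using trajectories of length one.

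Under (a), Theorem 4 with $H=\lceil8/\eta\rceil$ shows that $\kappa$ is polynomial.

Under (e), apply Theorem 5 with $H=\lceil200L^2/\eta\rceil$. There are constants $c_0,c_1$ such that every $L\ge2$ with $2^L<\kappa(\eta)$ satisfies $2^L\le c_0(dL/\eta)^{c_1}$. Since $L^{c_1}=O(2^{L/2})$, this forces $2^L=O((d/\eta)^{2c_1})$. So $\kappa$ is again polynomial.

In both cases the number $T$ in Proposition 9 is polynomial, and hence so is $\ln N$. This proves (d). ∎

## 5 On the Naturalness of Stability

### 5.1 Examples

Let $\mathcal S=[0,1]^d$.

**Linear functions fail under every data distribution** For $\sigma\in\{0,1\}^d$, let $h_\sigma(s)=1-\|s-\sigma\|_1/d$, which is affine on the cube. Then $h_\sigma-h_{\mathbf 1-\sigma}=2h_\sigma-1$, and its peak set at $\eta=1/2$ is $\{h_\sigma\ge3/4\}$. By Hoeffding's inequality, each state lies in at most an $\exp(-d/8)$ fraction of these sets. Hence $\kappa(1/2)\ge\exp(d/8)$ for every $\mu$.

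Theorem 4 therefore gives an exponential lower bound with constant $H$, $C$ and $\epsilon$. It holds for every non-atomic $\mu$ and every class containing these functions, including networks with a single ReLU unit.

**Unknown low-dimensional abstractions are learnable** Let $\mu$ be uniform and fix $k$. Let $\mathcal V$ contain all $[0,1]$-valued functions that depend on at most $k$ coordinates and are 1-Lipschitz in $\ell_\infty$. A difference of two of them is 2-Lipschitz in at most $2k$ coordinates. Thus
$$\kappa(\eta)\le(2/\eta)^{2k},\qquad\ln N(\eta)\le k\ln d+\mathrm{poly}(1/\eta).$$
The sample complexity is logarithmic in $d$ under arbitrary dynamics.

Already for $k=1$, the convex hull of this class contains every $h_\sigma$. Taking a convex hull leaves Rademacher complexity unchanged, yet it can raise the cost of batch RL from logarithmic to exponential in $d$.

### 5.2 Connection to State Aggregation

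The following is a quantitative form of soft state aggregation (Singh et al., 1995).

**Definition 3.** A *soft aggregation* of size $k$ and accuracy $\eta$ consists of a measurable map $\phi$ from $\mathcal S$ to the probability simplex on $\{1,\dots,k\}$ and distributions $\psi_1,\dots,\psi_k\le k\mu$, such that
$$\Big|\Delta(s)-\sum_j\phi_j(s)\psi_j(\Delta)\Big|\le\eta\qquad\text{for all }s\in\mathcal S,\ \Delta\in\mathcal V-\mathcal V.$$

Up to a fixed offset, every function in the class is then an interpolation of its own averages over $k$ well-sampled clusters.

**Proposition 10.** *For convex $\mathcal V$, the conditions of Theorem 1 hold if and only if, for every $\eta$, there is a soft aggregation of accuracy $\eta$ and polynomial size.*

The proof is in Appendix C. Chen and Jiang (2019) showed that a piecewise constant class is complete exactly when its abstraction is a bisimulation. Proposition 10 adds that a convex class can do without assumptions such as completeness only if it is itself an abstraction in this soft sense.

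## 6 Discussions and Related Work

Outside the stable case, any polynomial guarantee in our setting must restrict the MDP beyond realizability and concentratability. Within the stable case, FQI is as good as any algorithm up to a polynomial. By Proposition 3, it also tolerates sup-norm misspecification with an amplification of $O(H^2)$, independent of the dimension and of $C$.

**Origins of the techniques** Zanette (2021) hides information in an unsampled spherical cap of a linear class, and peak sets generalize these caps. Random hidden subsets of states and compensating unreachable data are due to Foster et al. (2022). Blocks in which one action re-randomizes hidden information follow the trajectory reduction of Jia et al. (2024). Their general lower bound starts from given dynamics and constructs a class. Ours start from a given class, which cannot be altered, and construct dynamics that satisfy concentratability for all policies. The regressor (1) is related to the pairwise comparisons of Xie and Jiang (2021) and the disagreement regions of Amortila et al. (2024).

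**Limitations** The equivalence is polynomial, and we do not determine the best exponents. The regressor enumerates a cover, so it is not computationally efficient in general. The lower bounds use free biases, discontinuous dynamics, and random rewards that depend on the next state. We do not claim the same characterization when rewards are known to be deterministic functions of $(s,a)$, as in the basic setup of Chen and Jiang (2019), or conditionally independent of $s'$.

## A Proof of Theorem 5

Choose $u,v$ with $\mu(U_{uv}(\eta))\le2^{-L}$, and use the notation of Section 4.1. This set is not all of $\mathcal S$, so $D_{\max}\ge1+\eta$.

**The ladder** Let $\omega=\eta/(4L)$, so that $\omega\ge50L\theta$. Define
$$U=\{D\ge D_{\max}-\eta/2\},\qquad B_0=\{D<1+\theta/4\},$$
$$B_j=\{|D-(D_{\max}-\eta/2+j\omega)|<\theta/4\},\qquad 1\le j\le L.$$
Then $\mu(U)\le2^{-L}$. The bands are disjoint, $B_0$ lies outside $U$, and the other bands lie inside $U$. By continuity and connectedness, each band is open and nonempty, so it has positive measure. Let $\rho_j=\mu(\cdot\mid B_j)$ and $D_j=\rho_j(D)$. Call a state *exposed* if it lies in $U\setminus(B_1\cup\dots\cup B_{L-1})$.

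Each step selects the index $I$ of the next band in one of two ways.

A *reset* chooses $I=j$ with probability $\theta2^{-j}/8$ for $1\le j\le L$, and $I=0$ otherwise. It serves as the safe move. Its mean satisfies $\bar D\le1+\theta/4+2\cdot\theta/8$, so
$$\gamma\bar D\le(1-\theta)(1+\theta/2)\le1-\beta.\tag{5}$$

A *climb to $y$*, from a non-exposed state $s$, chooses $I$ with $\mathbb E D_I=y$. We define it for $y\in[D(s)+\theta,\,D(s)+5\theta]$.

- If $s\notin U$, then $D_0\le y\le D_1$, and we use $I\in\{0,1\}$.
- If $s\in B_j$ with $1\le j<L$, then $0\le y-D_j\le5.5\theta$ and $D_{j+1}-D_j\ge\omega-\theta/2$. We use $I\in\{j,j+1\}$, and
$$\Pr(I=j+1)\le6\theta/\omega\le1/(8L).\tag{6}$$

The target for action 1 is $g=D(s)+\beta$. For this target, $g/\gamma\ge D(s)+3\theta/2$. By (3), both $g/\gamma$ and $z$ lie in the permitted range of $y$.

**The MDPs** A label $(c,b)$ consists of a clock $c\in\{1,\dots,L\}$ and a bit $b$, with law $\mathrm{Unif}\times\mathrm{Ber}(q)$. Build the hidden labeling for $\mu,\rho_0,\dots,\rho_L$. From a state $s$ with label $(c,b)$, move as follows.

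| Case | Move | Tilt |
|---|---|---|
| $a=0$ | reset | $0$ |
| $a=1$, $s$ exposed | reset | $\tau$ |
| $a=1$, $s$ not exposed, $c<L$ | climb to $g/\gamma$ | $0$ |
| $a=1$, $s$ not exposed, $c=L$ | gate with bit $b$ (reset, or climb to $z$) | set by the gate |

If $c=L$, the next label is $\ell'=(1,1)$. If $c<L$, it is $\ell'=(c+1,b')$, where $b'=b$ after action 1 and $b'$ is a fresh $\mathrm{Ber}(q)$ draw after action 0. Finally, draw $s'\sim\rho_I^{\ell'}$.

By (4) and Lemma 6, $G(s,1)=D(s)+\beta$. By (5), $G(s,0)=\gamma\bar D\le D(s)-\beta$. So (2) and realizability hold for every labeling.

**No policy climbs far** For $t\ge2$, let $I_t$ be the index used to draw $s_t$. We claim that, under every policy,
$$\Pr(I_t=j)\le8L\,2^{-j}.\tag{7}$$

First, any $2L$ consecutive steps contain a reset. One of the first $L$ has clock $L$, so the next $L$ steps form a block that starts with bit 1. If action 0 is used in that block, it resets. Otherwise the bit is still 1 at clock $L$, and that step resets.

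Call a step an *entry* if it is a reset or starts outside $U$. Given any past, the probability that a step is an entry and produces index $i$ is at most $2^{1-i}$. This is trivial for $i\le1$, and only resets contribute for $i\ge2$. Count the draw of $s_1$ as an entry too. It lands in $B_i$ with probability at most $2^{-L}\le2^{1-i}$ for each $i\ge1$.

Every other step starts in some $B_i$ with $1\le i<L$, and either stays in that band or moves up by one. Given any past, such an upward move has probability at most $1/(8L)$ by (6).

If $I_t=j$, the most recent entry occurred at one of at most $2L$ times and produced some index $i\le j$. It was followed by $j-i$ upward moves within fewer than $2L$ steps. A union bound gives
$$\Pr(I_t=j)\le2L\sum_{i\le j}2^{1-i}\Big(\frac{2L}{8L}\Big)^{j-i}\le8L\,2^{-j}.$$
The same argument proves (7) for the ideal process.

**Concentratability** The label $(1,0)$ does not occur after time 1. Define the measure
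$$\Gamma=\sum_{j=0}^L2^{-j}\sum_{\ell\ne(1,0)}\rho_j^\ell.$$
By (7), $\nu_t^\pi(\cdot,a)\le8L\,\Gamma$ for all $\pi$, $a$ and $t\ge2$.

Under the uniform policy, the clock is uniform at every time and independent of the actions. With probability $1/2$, the preceding action was 0. Given that event, each label $\ell\ne(1,0)$ has probability at least $q/L$, and independently each index $j$ has probability at least $\theta2^{-j}/8$. Hence, for $t\ge2$,
$$\nu_t^{\rm unif}(\cdot,a)\ge\frac12\cdot\frac qL\cdot\frac\theta8\cdot\frac12\,\Gamma=\frac{\Gamma}{1024LH^2}.$$
The same bound, multiplied by $\gamma$, holds for $\bar\nu$. Both density ratios are therefore at most $8192L^2H^2/\gamma\le50H^3$. At $t=1$, we have $\nu_1^\pi\le2\nu_1^{\rm unif}\le2H\bar\nu$. This verifies Assumption 2.

**Indistinguishability** In the ideal process, each state is drawn without regard to its label. Define a *reference* process by making two changes to it:

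1. Use tilt 0 at exposed states.
2. At clock $L$, if the bit has not been redrawn since it was set to 1 at the start of the block, redraw it from $\mathrm{Ber}(q)$.

Couple the two processes until either change applies. A given state is exposed with probability at most $8L2^{-L}$, by (7) and $\mu(U)\le2^{-L}$. The second change requires the preceding $L-1$ actions to equal 1, which has probability at most $2^{1-L}$. In each world, the two datasets are thus within $9Ln2^{-L}$ in total variation.

In the reference process, every bit read by a gate is an independent $\mathrm{Ber}(q)$ variable. It affects no earlier observation and is overwritten immediately afterwards. By Lemma 6, each gate has the same observable law in both worlds. All other tilts are zero, so the reference dataset has the same law in both worlds.

The two ideal datasets are therefore within $18Ln2^{-L}$, which is at most $1/4$ for $n\le2^L/(72L)$. Lemma 8 completes the proof. ∎

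## B Proof of Proposition 9

Let $\mathcal P\subseteq\mathcal V$ be finite, with $\mathrm{sp}(u-v)>\eta$ for all distinct $u,v\in\mathcal P$. It suffices to show $|\mathcal P|\le2^{n+1}$, because a maximal such set is a cover.

The sets $U_{uv}(\eta/3)$ and $U_{vu}(\eta/3)$ each have measure at least $1/\kappa(\eta/3)$. The values of $u-v$ on these two sets are separated by at least $\eta/3$. Hence
$$\|u-v\|_{1,\mu}\ge\zeta:=\frac{\eta}{3\kappa(\eta/3)}\ge\frac{20}T.$$

Fix $h_0\in\mathcal V$, and let $t_j=-1+(2j-1)/T$ for $1\le j\le T$. For $h\in\mathcal P$, consider the MDP in which all states are independent draws from $\mu$, action 1 pays $\mathrm{Ber}(h(s))$, and action 0 pays $h_0(s)+t_j$. It is realizable and has $C=2$.

The datasets for all $j$ can be formed from the same states, actions and at most $n$ reward bits. Run the algorithm on each, and let $\pi_j(s)$ be the probability that its output starts with action 1 at $s$. Set
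$$\hat h=h_0-1+\frac2T\sum_j\pi_j,\qquad \mathrm{err}_j=\big|\pi_j-\mathbb I[h-h_0>t_j]\big|.$$
The guarantee of the algorithm implies $\mathbb E\,\mu(|h-h_0-t_j|\,\mathrm{err}_j)\le T^{-2}$.

At each state, at most one $j$ has $|h-h_0-t_j|<1/T$. Therefore
$$|\hat h-h|\le\frac1T+\frac2T\sum_j\mathrm{err}_j\le\frac3T+2\sum_j|h-h_0-t_j|\,\mathrm{err}_j.$$
Thus $\mathbb E\|\hat h-h\|_{1,\mu}\le5/T\le\zeta/4$, and $\|\hat h-h\|_{1,\mu}<\zeta/2$ with probability at least $1/2$.

The law of the states, actions and algorithmic coins does not depend on $h$. Given these, $\hat h$ takes at most $2^n$ values, and each value is at distance less than $\zeta/2$ from at most one member of $\mathcal P$. Summing the success probabilities over $h$ gives $|\mathcal P|/2\le2^n$. ∎

## C Proof of Proposition 10

**An aggregation implies (d).** Take an aggregation of size $k$ and accuracy $\eta\le1/6$, and let $\Delta=u-v$. Some $j$ has $\psi_j(\Delta)\ge\sup\Delta-\eta$. By Markov's inequality, $\psi_j(U_{uv}(2\eta))\ge1/2$, so $\kappa(2\eta)\le2k$.

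If $|\psi_j(u)-\psi_j(v)|\le\eta$ for all $j$, then $\mathrm{sp}(u-v)\le4\eta$. Hence $N(4\eta)\le\lceil1/\eta\rceil^k$.

**(d) implies an aggregation.** The set $\mathcal D=\mathcal V-\mathcal V$ is convex and symmetric. We use the following consequence of the finite-dimensional minimax theorem. Suppose that distributions $\lambda_0,\dots,\lambda_m$ satisfy
$$\lambda_0(\Delta)\le\max_{i\ge1}\lambda_i(\Delta)+3\eta\qquad\text{for all }\Delta\in\mathcal D.$$
Then a single mixture $\lambda$ of $\lambda_1,\dots,\lambda_m$ satisfies $\lambda_0(\Delta)\le\lambda(\Delta)+3\eta$ for all $\Delta\in\mathcal D$. By symmetry, $|\lambda_0(\Delta)-\lambda(\Delta)|\le3\eta$.

Consider the peak sets $U_{uv}(\eta)$ with $u,v\in\mathcal V_\eta$. Each $\Delta\in\mathcal D$ is within $2\eta$ in span of some such $u-v$, so $\Delta\ge\sup\Delta-3\eta$ on the corresponding set. Let $k=\lceil\kappa(\eta)(2\ln N(\eta)+1)\rceil$. By a union bound, $k$ independent draws from $\mu$ hit all these sets with positive probability. Fix points $x_1,\dots,x_k$ that do.

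We apply the minimax statement twice.

1. Compare the point mass at $x_j$ with the distributions $\mu(\cdot\mid U_{uv}(\eta))$. This gives $\psi_j\le\kappa(\eta)\mu\le k\mu$ with $|\Delta(x_j)-\psi_j(\Delta)|\le3\eta$ on $\mathcal D$.
2. Compare the point mass at any state $s$ with the point masses at $x_1,\dots,x_k$. This gives weights $\phi(s)$ with $|\Delta(s)-\sum_j\phi_j(s)\Delta(x_j)|\le3\eta$ on $\mathcal D$.

To make $\phi$ measurable, partition $\mathcal S$ into finitely many measurable pieces on which every $u\in\mathcal V_\eta$ varies by at most $\eta$. Use the weights of one representative per piece. Every $\Delta\in\mathcal D$ varies by at most $4\eta$ on a piece. We obtain an aggregation of polynomial size $k$ and accuracy $10\eta$, and rescaling $\eta$ completes the proof. ∎
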